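\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathbf A}\newcommand{\Pm}{\mathbf P}\newcommand{\I}{\mathbf I}
\newcommand{\Em}{\mathbf E}\newcommand{\Vm}{\mathbf V}\newcommand{\Xm}{\mathbf X}
\newcommand{\Fm}{\mathbf F}\newcommand{\Gm}{\mathbf G}\newcommand{\Hm}{\mathbf H}
\newcommand{\Rm}{\mathbf R}\newcommand{\Lm}{\boldsymbol\Lambda}
\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\s}{\mathbf s}\newcommand{\g}{\mathbf g}\newcommand{\e}{\mathbf e}
\newcommand{\vv}{\mathbf v}\newcommand{\one}{\mathbf 1}
\newcommand{\bxi}{\boldsymbol\xi}\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}\newcommand{\R}{\mathbb R}
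\newcommand{\cE}{\mathcal E}\newcommand{\cV}{\mathcal V}\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\mmse}{mmse}\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The Exact Limit of Reweighted $\ell_1$ Minimization and Adaptive Convex Programming for Nonuniform Sparse Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reweighted $\ell_1$ minimization solves a sequence of weighted $\ell_1$ programs on the same measurements, choosing the weights of each from the earlier solutions. We determine the best recovery threshold that such a method can have, for i.i.d.\ Gaussian measurements and a nonuniform sparse model with continuous amplitudes. It equals $\delta_*=\sup_{\tau>0}\mmse(\tau)/\tau^2$, the threshold of Bayes-optimal message passing. Above $\delta_*$, a bounded number of weighted $\ell_1$ programs, each with only two distinct weights, recovers the signal exactly. Below $\delta_*$, every reweighting rule fails. The failure persists if the weighted norms are replaced by arbitrary convex functions, chosen with unlimited computation, for $T$ rounds solved to accuracy $e^{-b}$, provided $T^3b$ is small compared with the dimension.
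\end{abstract}

\section{Introduction}

A sufficiently sparse vector can be recovered from an underdetermined Gaussian system by $\ell_1$ minimization, and the required number of equations is known precisely \cite{DT}. Fewer equations suffice when some entries are known to be more likely nonzero than others. Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} modeled this by dividing the entries into $u$ classes with different sparsity fractions, and computed the threshold of weighted $\ell_1$ minimization. A closed form for the optimally weighted threshold was given in \cite{OKH}.

One motivation of \cite{KXAH} was that classes can also be created by the decoder. The solution of one linear program suggests where the support lies, and this can set the weights of the next. This is the reweighted $\ell_1$ method of Cand\`es, Wakin and Boyd \cite{CWB}. For a two-step version, a strict improvement over $\ell_1$ minimization was shown in \cite{TwoStep} for certain amplitude distributions, and in \cite{XuCho} for constant amplitudes after rescaling the columns. Reweighted least squares has been analyzed with fresh measurements in each round \cite{KRM}, and the related log-sum penalty is studied in \cite{Morita}. These works concern particular rules. They leave open how far the best rule can go.

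The natural benchmark is Bayes-optimal approximate message passing \cite{Krzakala}, whose threshold is widely conjectured to be the limit of efficient noise-tolerant algorithms. Celentano and Montanari \cite{CM} showed that a single convex program generally falls short of it. Celentano, Montanari and Wu \cite{CMW} showed that first order methods with a bounded number of steps cannot pass it. Neither result settles what a sequence of convex programs can do. Adaptivity could close the gap of \cite{CM}. It could conceivably also pass the barrier of \cite{CMW}, since an ill-conditioned program is not approximated by a few gradient steps.

This paper has two contributions. First, we show that reweighted $\ell_1$ minimization reaches the message passing threshold, using only the two-class program of \cite{KXAH}. Second, we show that adaptive convex programming cannot pass this threshold, even with polynomially many rounds and objectives that are nonseparable and very badly conditioned. The results also bear on the question, raised in \cite{KXAH}, of how the gain depends on the number of classes. Once reweighting is allowed, two weight classes per round give the same threshold as any larger number.

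Several ingredients are borrowed. We use the Gaussian min-max theorem \cite{TOH} conditionally on earlier iterations, as is done with a related comparison inequality in \cite{Celentano}. The iteration that our scheme imitates, and the conditioning argument behind it, come from orthogonal and vector message passing \cite{MaPing,VAMP}. Random $\ell_1$ weights appear in \cite{MB}, and our averaging lemma is an $\ell_1$ relative of the equivalence between subsampling and ridge regression \cite{LJB}. The converse combines a computation of Kac--Rice type \cite{AW} with a continuity argument in the spirit of the overlap gap method \cite{Gamarnik}.

Sections \ref{sec:not} and \ref{sec:model} fix the notation and the model. Section \ref{sec:main} states the results, and Section \ref{sec:der} derives them. Section \ref{sec:gain} compares the new threshold with that of a single weighted program, and Section \ref{sec:con} concludes. Four lemmas are proved in the appendix.

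\section{Basic Definitions and Notations}\label{sec:not}

Vectors and matrices are in boldface. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2$ norm of a random variable. On $\R^n$ we put $|\z|_n=\|\z\|/\sqrt n$ and $\langle\z,\z'\rangle_n=\z^T\z'/n$. Products and quotients of vectors are entrywise. The restriction of $\z$ to an index set $L$ is $\z_L$, and $\overline L$ is the complement of $L$. We write $\soft(r;\kappa)=\operatorname{sign}(r)(|r|-\kappa)_+$, and $G$ is a standard normal variable. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

\section{Problem Description}\label{sec:model}

\begin{definition}
Let $K_1,\dots,K_u$ be a known partition of $\{1,\dots,n\}$ with $|K_j|/n\to\gamma_j>0$. A \textbf{nonuniformly sparse} vector $\x_0$ has independent entries. An entry in $K_j$ is zero with probability $1-p_j$. Otherwise it is drawn from a fixed law $\pi_j$ on $\R\setminus\{0\}$ with finite second moment. We assume $\mu=\sum_j\gamma_jp_j\in(0,1)$.
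\end{definition}

Let $(J,X)$ have the limiting law of the class and the value of a random entry. The measurements are $\y=\A\x_0$, where $\A$ is an independent $m\times n$ matrix with i.i.d.\ $\mathcal N(0,1)$ entries and $m/n\to\delta\in(0,1)$. The null space of $\A$ is $\cZ$, and $\Pm$ is the orthogonal projection onto it.

A rule that could inspect $(\A,\y)$ freely could find the support by exhaustive search and then choose its weights. Like the algorithms of \cite{KXAH,CWB}, our rules therefore see the data only through the solutions of their programs. Fix a precision parameter $b=b(n)\ge\log n$.

\begin{definition}
An \textbf{adaptive convex scheme} runs for $T$ rounds. In round $t$ it submits a convex $e^b$-Lipschitz function $h_t$ on $\R^n$ satisfying $h_t(\x)-h_t(0)\ge e^{-b}\|\x\|-e^b$, and receives an answer $\x_t$. The function $h_t$ and the final estimate $\hat\x$ are arbitrary measurable functions of the earlier answers and of private randomness. A \textbf{solver} is any procedure that sees $\A$, $\y$ and the submitted functions, and whose answers satisfy, w.h.p.\ for all $t$,
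\begin{equation}\label{eq:acc}
\|\A\x_t-\y\|\le e^{-b},\qquad h_t(\x_t)\le\min_{\A\x=\y}h_t(\x)+e^{-b}.
\end{equation}
\end{definition}

Every weighted $\ell_1$ norm with weights in $[e^{-b},e^b/\sqrt n]$ may be submitted. For the positive result a much smaller class is enough.

\begin{definition}
A \textbf{two-class reweighting scheme} submits
\[
h_t(\x)=\|\x_{L_t}\|_1+\omega_t\|\x_{\overline{L_t}}\|_1 .
\]
Each index $i\in K_j$ is put in $L_t$ independently, with probability $\phi_t(j,x_{1,i},\dots,x_{t-1,i})$. The number of rounds, the weights $\omega_t\ge1$ and the Lipschitz functions $\phi_t$ do not depend on $n$.
\end{definition}

\section{Summary of Main Results}\label{sec:main}

We consider two problems.
\begin{itemize}
\item \textbf{Problem 1.} What is the smallest ratio $\delta$ at which some reweighting rule recovers $\x_0$?
\item \textbf{Problem 2.} Can this ratio be lowered by more weight classes, a growing number of rounds, or other convex objectives?
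\end{itemize}
Both answers are expressed through the error of scalar denoising:
\[
\boxed{\ \mmse(\tau)=\E\big(X-\E[X\mid J,\,X+\tau G]\big)^2,\qquad
\delta_*=\sup_{\tau>0}\frac{\mmse(\tau)}{\tau^2}\ }
\]
where $G$ is independent of $(J,X)$.

\begin{thm}\label{thm:ach}
If $\delta>\max\{\mu,\delta_*\}$, there is a two-class reweighting scheme with the following property. For every solver, w.h.p.\ $\x_0$ is the unique minimizer of the last program, and $\|\x_T-\x_0\|\le e^{-b}$. In particular, an exact solver returns $\x_T=\x_0$.
\end{thm}

\begin{thm}\label{thm:conv}
Let $\delta<\delta_*$, let $\tau>0$ satisfy $\mmse(\tau)>\delta\tau^2$, and suppose $T^3b=o(n)$. There is a solver under which every adaptive convex scheme with $T$ rounds satisfies $|\hat\x-\x_0|_n^2>\delta\tau^2$ w.h.p.
\end{thm}

The solver in Theorem \ref{thm:conv} is explicit. It smooths the objective and adds Gaussian perturbations, all far below the allowed accuracy. The theorem covers, for example, $n^{1/5}$ rounds in which the ratio of the weights and the inverse accuracy are both $\exp(n^{1/5})$. Some limit on $T$ is needed, since $n+1$ projections reveal the whole feasible set.

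The condition $\delta>\mu$ in Theorem \ref{thm:ach} reflects the fact that a unique weighted $\ell_1$ minimizer has at most $m$ nonzero entries. If every $\pi_j$ has a density, then $\mmse(\tau)/\tau^2\to\mu$ as $\tau\to0$ \cite{WV}, so $\delta_*\ge\mu$ and the two theorems meet.

\begin{cor}
Suppose every $\pi_j$ has a density. Call a scheme successful if $|\hat\x-\x_0|_n\to0$ in probability for every solver. For $\delta>\delta_*$ there is a successful two-class reweighting scheme. For $\delta<\delta_*$ no adaptive convex scheme with $T^3b=o(n)$ is successful.
\end{cor}

In \cite{KXAH} each class has exactly $p_j|K_j|$ nonzero entries. Both theorems hold for that model too. The proof of Theorem \ref{thm:ach} uses only the empirical law and the support size of $\x_0$. The exceptional probability in Theorem \ref{thm:conv} is exponentially small on $\{\|\x_0\|\le n\}$, so it survives conditioning on the counts, an event of probability at least $(n+1)^{-u}$.

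\section{Derivation of the Main Results}\label{sec:der}

For Theorem \ref{thm:ach}, we show that the average of many two-class solutions with random classes is a weighted least squares solution. Differences of such averages compute $\Pm$, and this is enough to run message passing.

For Theorem \ref{thm:conv}, we track the distance $d$ from $\x_0$ to the affine hull of the answers. We show that the answers carry essentially no more information than one observation of $\x_0$ in Gaussian noise of variance $d^2/m$. This forbids a band of values of $d$, and convexity prevents any round from jumping over the band.

\subsection{The Null Space and Finite Recursions}

Until the end of Section \ref{sec:pfach} we assume $\delta>\mu$. The first lemma is a standard estimate of Kashin type, proved in Appendix \ref{app:spread}.

\begin{lem}\label{lem:spread}
For every $\delta'<\delta$ there is $c(\delta')>0$ such that w.h.p.\ $\|\z_{\overline L}\|_1\ge c(\delta')\sqrt n\,\|\z\|$ for all $\z\in\cZ$ and all $L$ with $|L|\le\delta'n$.
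\end{lem}

A \emph{recursion} is a finite list of vectors that starts with $\x_0$ and the vector of class labels. Each later vector is obtained from earlier ones by one of three operations, chosen independently of $n$:
\begin{enumerate}
\item applying entrywise a continuous function of at most linear growth;
\item applying $\Pm$;
\item forming $(1\{U_i>z_i\})_{i\le n}$, with new independent $U_i$ uniform on $[0,1]$.
\end{enumerate}
Recursions are a device of the analysis and may use $\x_0$. The next lemma is proved in Appendix \ref{app:rec}.

\begin{lem}\label{lem:rec}
The joint empirical law of the entries of a recursion converges in probability, in the Wasserstein distance $W_2$, to a deterministic law. Denote the limit of $\z$ by $Z$. Let $\cE$ and $\cV$ be the spans of the limits of $\Pm\z$ and of $\z-\Pm\z$, over the vectors $\z$ to which $\Pm$ has been applied. Then $\cE\perp\cV$, and:
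\begin{enumerate}
\item[(a)] If $\Pm$ is next applied to $\z$ with $Z\perp\cE+\cV$, the limit of $\Pm\z$ is $(1-\delta)Z+\sqrt{\delta(1-\delta)}\,\|Z\|\,G$, with $G$ independent of all earlier variables.
\item[(b)] If $e\in\cE$ and $D$ is an event with $\Prob(D)\le\delta'<\delta$, then $\E[|e|1_{D^c}]\ge c(\delta')\|e\|$.
\end{enumerate}
\end{lem}

\subsection{One Round with Random Classes}

Consider a recursion in which $\Pm$ has been applied to $\x_0$. Suppose it contains a vector $\s$ with entries in $[c,1-c]$, where $c>0$, and with $\E S=\delta$. Let $\cF$ be the $\sigma$-field generated by its limit variables. Fix $0<\epsilon<c\min\{\mu,\delta-\mu\}/8$, draw new uniform variables $U_i$, and consider
\begin{equation}\label{eq:mod}
\min_{\A\x=\y}\|\x_{\overline L}\|_1,\qquad L=\{i:U_i\le s_i-\epsilon\}.
\end{equation}
This is the program of Vaswani and Lu \cite{VL}, which is the two-class program with $\omega=\infty$. An \emph{$\eta$-minimizer} is a feasible point whose objective is within $\eta n$ of the minimum.

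By Lemma \ref{lem:spread} there is $R$, depending only on $\epsilon$, $\delta$ and $\|X\|$, such that w.h.p.
\begin{equation}\label{eq:R}
\A\x=\y,\quad |L'|\le(\delta-\epsilon/2)n,\quad \|\x_{\overline{L'}}\|_1\le\|\x_0\|_1+n
\quad\Longrightarrow\quad|\x|_n\le R .
\end{equation}
The following description of \eqref{eq:mod} is proved in Appendix \ref{app:round}.

\begin{lem}\label{lem:round}
There are $\zeta\in X+\cE+\cV$ and an $\cF$-measurable $S'$ with
\begin{equation}\label{eq:gal}
S-\epsilon\le S'\le1,\qquad \E|S'-S|\le2\epsilon,\qquad S'\zeta-X\perp\cV,\qquad(1-S')\zeta\perp\cE,
\end{equation}
for which the following holds. For every vector $\z$ of the recursion and every $\eta>0$ there is $\eta'\in(0,1)$ such that w.h.p.\ all $\eta'$-minimizers $\x,\x'$ of \eqref{eq:mod} satisfy
\[
|\x-\x'|_n\le\eta,\qquad\big|\langle\z,\x\rangle_n-\E[ZS'\zeta]\big|\le\eta .
\]
\end{lem}

\subsection{Averaging over Rounds}

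Call a random vector $\z$ \emph{reachable} if for every $\eta>0$ there are a two-class reweighting scheme and a Lipschitz function with the following property. For every solver, the function applied entrywise to the class labels and the answers is w.h.p.\ within $\eta$ of $\z$ in $|\cdot|_n$.

Schemes can be run one after another. Hence entrywise Lipschitz functions of reachable vectors and class labels are reachable. A vector that is approximated arbitrarily well by reachable vectors is also reachable.

\begin{lem}\label{lem:avg}
Let $\s$ be as in the previous subsection, and suppose it is reachable. Then so is
\[
\x(\s)=\argmin_{\A\x=\y}\sum_i\Big(\frac1{s_i}-1\Big)x_i^2 .
\]
\end{lem}

\begin{proof}
Fix $\eta>0$. Extend the recursion by finitely many projected gradient steps for this strongly convex problem, started at $\x_0$ and ending at $\x^\sharp$. Add the vector $\vv^\sharp=(\I-\Pm)((1/\s-1)\x^\sharp)$, and put $\zeta^\sharp=X^\sharp+V^\sharp$. Then $X^\sharp\in X+\cE$ and $V^\sharp\in\cV$. Since $\Pm((1/\s-1)\x(\s))=0$, enough steps give
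\[
|\x^\sharp-\x(\s)|_n\le\eta\ \text{ w.h.p.},\qquad\|S\zeta^\sharp-X^\sharp\|\le\eta .
\]
Choose $\epsilon$ so small that $\|D\zeta^\sharp\|\le\eta$ whenever $|D|\le1$ and $\E|D|\le2\epsilon$.

\emph{The bias of one round.} Apply Lemma \ref{lem:round} to any extension of this recursion. The variable $\rho=S'\zeta^\sharp-X^\sharp$ has $\|\rho\|\le2\eta$. Write $\Delta=\zeta-\zeta^\sharp=\Delta_1+\Delta_2$ with $\Delta_1\in\cE$ and $\Delta_2\in\cV$. By \eqref{eq:gal},
\[
S'\Delta+\rho\perp\cV,\qquad(1-S')\Delta-\rho\perp\cE .
\]
Multiply the first variable by $\Delta_2$ and the second by $\Delta_1$, and add the expectations. Since $\Delta_1\perp\Delta_2$,
\[
\E[S'\Delta_2^2]+\E[(1-S')\Delta_1^2]=\E[\rho(\Delta_1-\Delta_2)]\le2\eta\|\Delta\| .
\]
We have $S'\ge c/2$. Also $1-S'\ge c/2$ outside an event of probability at most $4\epsilon/c\le\delta/2$. By Lemma \ref{lem:rec}(b), the left side is at least a constant times $\|\Delta\|^2$. Therefore
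\begin{equation}\label{eq:bias}
\|S'\zeta-X^\sharp\|\le\|\Delta\|+\|\rho\|\le C\eta,
\end{equation}
where $C$ depends only on $c$ and $\delta$.

\emph{The average.} We construct $\x^{(1)},\dots,\x^{(N)}$ in turn. At step $k$, draw a new set $L^{(k)}$ as in \eqref{eq:mod}. Apply Lemma \ref{lem:round} to the current recursion and to $\z_{k-1}=\sum_{l<k}(\x^{(l)}-\x^\sharp)$, obtaining a tolerance $\eta_k'$. By \eqref{eq:R}, a bounded number of projected gradient steps on a Huber smoothing of \eqref{eq:mod} produces w.h.p.\ an $\eta_k'$-minimizer $\x^{(k)}$. Add these steps to the recursion. Lemma \ref{lem:round} and \eqref{eq:bias} give
\[
\|Z_k\|^2\le\|Z_{k-1}\|^2+2C\eta\|Z_{k-1}\|+R_1^2,\qquad R_1^2=(R+\|X^\sharp\|)^2+2\eta .
\]
By induction, $\|Z_N\|\le C\eta N+R_1\sqrt N$. Take $N\ge(R_1/\eta)^2$ and $\eta'=\min_k\eta_k'$. W.h.p.\ every $\eta'$-minimizer of the $k$th program is within $\eta$ of $\x^{(k)}$. So the average of any choice of $\eta'$-minimizers of the $N$ programs is within $(C+4)\eta$ of $\x(\s)$.

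\emph{The scheme.} First compute $\hat\s\in[c,1-c]^n$ with $|\hat\s-\s|_n\le\eta''$ w.h.p. Then run $N$ rounds with weight $\omega$ and classes $\hat L^{(k)}=\{i:U_i^{(k)}\le\hat s_i-\epsilon\}$, coupled to $L^{(k)}$ through the same uniform variables. W.h.p.\ $\hat L^{(k)}$ and $L^{(k)}$ differ in at most $2\eta''n$ places.

By \eqref{eq:acc}, each answer is within $o(1)$ of a feasible point. For small $\eta''$, \eqref{eq:R} places that point in the ball $|\x|_n\le R$. On this ball, the submitted objective divided by $\omega$ differs from that of \eqref{eq:mod} by at most $Rn(\sqrt{2\eta''}+1/\omega)$. For small $\eta''$ and large $\omega$, these feasible points are therefore $\eta'$-minimizers. Hence the average of the answers is within $(C+5)\eta$ of $\x(\s)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ach}}\label{sec:pfach}

\emph{Step 1: projections are reachable.} Taking all $s_i=\delta$ in Lemma \ref{lem:avg} shows that the least norm solution $\x_{\rm LS}=(\I-\Pm)\x_0$ is reachable. By Lemma \ref{lem:rec}(a), its limit has no atom at zero.

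Let $\mathbf a$ be a bounded reachable vector of a recursion. For small $t>0$, put $s_i=1/(1+\theta(1+ta_i))$, with $\theta>0$ chosen so that $\E S=\delta$. Then $\x(\s)$ minimizes $\sum_i(1+ta_i)x_i^2$ on the feasible set. Its optimality condition $\Pm((1+t\mathbf a)\x(\s))=0$ gives
\[
\x(\s)=\x_{\rm LS}-t\,\Pm(\mathbf a\,\x_{\rm LS})+O(t^2\|\x_{\rm LS}\|).
\]
Letting $t\to0$ shows that $\Pm(\mathbf a\,\x_{\rm LS})$ is reachable.

Now let $\z$ be any reachable vector of a recursion. Let $\z^M$ be its truncation to $[-M,M]$, and take $\mathbf a=\z^M\x_{\rm LS}/(\x_{\rm LS}^2+1/M)$. As $M\to\infty$, the limit of $\mathbf a\,\x_{\rm LS}$ tends to $Z$ in $L^2$. Hence $\Pm\z$ is reachable.

\emph{Step 2: $\x_0$ is reachable.} We run the iteration of \cite{MaPing,VAMP}. Start from $\z_0=0$, write $\mathbf d_t=\z_t-\x_0$, and put
\[
\mathbf r_t=\z_t+\frac{\x_{\rm LS}-\z_t+\Pm\z_t}{\delta}=\x_0+\frac{\Pm\mathbf d_t-(1-\delta)\mathbf d_t}{\delta},
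\qquad
\z_{t+1}=\frac{\chi_t(\mathbf r_t)-\alpha_t\mathbf r_t}{1-\alpha_t}.
\]
Here $\chi_t$ is a Lipschitz function that may also depend on the class, and $\alpha_t<1$ is a constant. By Step 1, every $\z_t$ and $\mathbf r_t$ is reachable.

Consider the recursion in which $\Pm$ is applied to $\mathbf d_0,\mathbf d_1,\dots$. Suppose that $D_0,\dots,D_t$ are orthogonal to all the normal variables created by Lemma \ref{lem:rec}(a). This holds for $D_0=-X$. At each stage $\cE+\cV$ is spanned by the earlier $D$'s and those normal variables. So Lemma \ref{lem:rec}(a) applies to each Gram--Schmidt residual of $D_0,\dots,D_t$. By linearity,
\[
R_t=X+\tau_tG_t,\qquad\tau_t^2=\frac{1-\delta}{\delta}\|D_t\|^2,
\]
where $G_t$ is a standard normal variable in their span, independent of $(J,X)$.

If $\tau_t=0$ we are done. Otherwise choose $\alpha_t=\E[(\chi_t(R_t)-X)G_t]/\tau_t$. Then $D_{t+1}$ is a function of $(J,X,G_t)$ that is orthogonal to $G_t$, so the induction continues. If $\chi_t$ were the conditional mean of $X$, we would have $\alpha_t=\mmse(\tau_t)/\tau_t^2\le\delta_*$ and $\|D_{t+1}\|^2=\tau_t^2\alpha_t/(1-\alpha_t)$. This gives
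\[
\frac{\tau_{t+1}^2}{\tau_t^2}\le\frac{\delta_*}{1-\delta_*}\cdot\frac{1-\delta}{\delta}<1 .
\]
A sufficiently good Lipschitz approximation in $L^2$ keeps this ratio below a fixed constant smaller than one. Thus $\tau_t\to0$, and $\x_0$ is reachable.

\emph{Step 3: exact recovery.} Let $K$ be the support of $\x_0$, and let $c_0=c((\mu+\delta)/2)$ be the constant of Lemma \ref{lem:spread}. Fix $0<\eta<\min\{c_0^2/8,(\delta-\mu)/2\}$, and $\theta>0$ with $\Prob(0<|X|\le3\theta)<\eta$.

By Step 2, some scheme computes $\mathbf r$ with $|\mathbf r-\x_0|_n^2\le\eta\theta^2$ w.h.p. In one last round, put $i$ in $L$ with a probability that rises linearly from $0$ at $|r_i|=\theta$ to $1$ at $|r_i|=2\theta$. Take $\omega=4/c_0$. W.h.p.\ $|L\setminus K|\le\eta n$ and $|K\setminus L|\le2\eta n$. For every $\z\in\cZ$ we then have
\begin{align*}
h_T(\x_0+\z)-h_T(\x_0)&\ge\omega\|\z_{\overline{K\cup L}}\|_1-\|\z_{K\cap L}\|_1-\omega\|\z_{K\setminus L}\|_1\\
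&\ge(\omega c_0-1-\omega\sqrt{2\eta})\sqrt n\,\|\z\|\ \ge\ \sqrt n\,\|\z\| .
\end{align*}
So $\x_0$ is the unique minimizer. The singular values of $\A$ are w.h.p.\ of order $\sqrt n$, so this inequality and \eqref{eq:acc} also give $\|\x_T-\x_0\|=O(e^{-b}/\sqrt n)$. \qed

\subsection{A Smoothed Solver}

We turn to Theorem \ref{thm:conv}. Put $\nu=e^{-9b}$ and $\sigma=e^{-C_1Tb}$, where the large constant $C_1$ is chosen last. Given $h_t$, let $f_t$ be its convolution with $\mathcal N(0,\nu^2\I)$, plus $\nu\|\x\|^2/2$. The solver draws new standard normal vectors $\g_t,\bxi_t'\in\R^n$ and $\bxi_t\in\R^m$, and returns
\begin{equation}\label{eq:solver}
\x_t=\argmin\big\{f_t(\x)-(\nu\g_t+\sigma\bxi_t')^T\x\ :\ \A\x=\y+\sigma\bxi_t\big\}.
\end{equation}

From now on we work on the event $\|\x_0\|\le n$, which holds w.h.p. Call an event \emph{negligible} if its intersection with this event has probability at most $e^{-cn}$, with $c>0$ independent of the scheme. Outside a negligible event, the singular values of $\A$ lie in $[1,n]$ and all the normal vectors have norm at most $n$. Denote this event by $\cG_0$.

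We check \eqref{eq:acc} on $\cG_0$. Near feasibility is clear. By the growth condition, an exact minimizer $\x^\circ$ of $h_t$ has norm at most $2e^{3b}$. Comparing $\x_t$ with $\x^\circ+\sigma\A^+\bxi_t$ in \eqref{eq:solver} gives
\[
h_t(\x_t)-2\nu n\|\x_t\|\le h_t(\x^\circ)+\nu e^{7b}.
\]
The growth condition now yields $\|\x_t\|\le5e^{3b}$, and \eqref{eq:acc} follows.

Call a $C^2$ function $f$ \emph{regular} if $e^{-Cb}\I\preceq\nabla^2f\preceq e^{Cb}\I$ and $\|\nabla f(0)\|\le e^{Cb}$. Here $C$ is an absolute constant, large enough to cover the $f_t$ and the functions of Section \ref{sec:pfconv}. In the next subsection the $f_t$ in \eqref{eq:solver} may be any adaptively chosen regular functions.

\subsection{A Forbidden Band of Distances}

Fix $\tau<\tau_1<\tau_2$ with $\delta\tau_2^2<\mmse(\tau)$. Let $d_t$ be the distance from $\x_0$ to the affine hull of $\x_1,\dots,\x_t$. We need the following bound, proved in Appendix \ref{app:est}.

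\begin{lem}\label{lem:est}
For every $D<\mmse(\tau)$ there is $c>0$ such that, for large $n$, every randomized estimator $\tilde\x$ based on $\x_0+\tau\g$, with $\g$ standard normal, has $\Prob(|\tilde\x-\x_0|_n^2\le D)\le e^{-cn}$.
\end{lem}

\begin{lem}\label{lem:band}
For every adaptive choice of $t\le T+1$ regular functions, the following hold outside a negligible event. The matrix with columns $\x_1-\x_0,\dots,\x_t-\x_0$ has least singular value at least $e^{-O(Tb)}$, and
\[
d_t\notin[\tau_1\sqrt m,\ \tau_2\sqrt m].
\]
\end{lem}

\begin{proof}
To lighten the notation we take $t=T$. Constants in $O(\cdot)$ do not depend on $C_1$. The sign $\lesssim$ hides a factor $e^{C'T^3b}=e^{o(n)}$, where $C'$ may depend on $C_1$.

Put $\e_t=\x_t-\x_0$, $\vv_t=\nabla f_t(\x_t)-\nu\g_t$ and $\Hm_t=\nabla^2f_t(\x_t)$. The optimality conditions of \eqref{eq:solver}, with multiplier $\blam_t$, are
\begin{equation}\label{eq:kkt}
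\A\e_t=\sigma\bxi_t,\qquad\vv_t-\A^T\blam_t=\sigma\bxi_t' .
\end{equation}
Let $\Xm,\Em,\Vm,\Lm$ be the matrices with columns $\x_t,\e_t,\vv_t,\blam_t$. On $\cG_0$ their norms are $e^{O(b)}$.

\emph{Step 1: the columns are well separated.} Condition on $\x_0$, $\A$, the earlier rounds, $f_t$, $\bxi_t$ and $\bxi_t'$. The point $\x_t$ lies in an affine space of dimension $n-m$. By \eqref{eq:kkt}, $\Pm\g_t$ is an $e^{O(b)}$-Lipschitz function of $\x_t$. So $\x_t$ has density at most $e^{O(bn)}$ on that space. The probability that $\cG_0$ holds and $\e_t$ is within $\eta$ of the span of $\e_1,\dots,\e_{t-1}$ is therefore at most $e^{O(bn)}\eta^{n-m-T}$.

Given $\Pm\g_t$ as well, $\blam_t$ is Gaussian with covariance $\nu^2(\A\A^T)^{-1}$. The corresponding probability for $\blam_t$ is at most $(\eta n/\nu)^{m-T}$. Both bounds are below $e^{-n}$ for a suitable $\eta=e^{-O(b)}$.

The product of the singular values of a matrix equals the product of these successive distances. Together with \eqref{eq:kkt}, this shows that on an event $\cG\subset\cG_0$ with negligible complement,
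\begin{equation}\label{eq:reg}
\text{the singular values of }\Em,\Vm,\Lm\text{ lie in }[e^{-O(Tb)},e^{O(b)}],\qquad\|\Vm^T\Em\|\le\sigma e^{O(b)} .
\end{equation}

\emph{Step 2: the density of the answers.} Fix the private randomness and the vectors $\g_t$, which are independent of $(\x_0,\A)$. Then $\vv_t$ and $\Hm_t$ are functions of $\x_1,\dots,\x_t$. Given $\x_0$, $\A$ and the earlier rounds, \eqref{eq:kkt} defines a diffeomorphism from $(\x_t,\blam_t)$ to $(\sigma\bxi_t,\sigma\bxi_t')$. Its Jacobian is
\[
J_t=\det\Hm_t\,\det(\A\Hm_t^{-1}\A^T).
\]
Let $\varphi_\sigma$ be the density of an array of independent $\mathcal N(0,\sigma^2)$ entries. Given $\x_0$, the law of $(\Xm,\Lm)$ restricted to $\cG$ is supported on \eqref{eq:reg}, and its density is at most
\begin{equation}\label{eq:dens}
\E_\A\Big[1\{\|\A\|\le n\}\ \varphi_\sigma(\A\Em)\ \varphi_\sigma(\Vm-\A^T\Lm)\prod_tJ_t\Big].
\end{equation}
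In this expectation $\Em,\Vm,\Lm$ and the $\Hm_t$ are fixed.

\emph{Step 3: the Jacobians.} Let $\Hm_t$ have eigenvalues $\kappa_i$ and eigenvector matrix $\mathbf O$. By the Cauchy--Binet formula,
\[
J_t=\sum_{|S|=m}\Big(\prod_{i\notin S}\kappa_i\Big)\det\big((\A\mathbf O)_S\big)^2 .
\]
Put $\Sigma_t=\sum_{|S|=m}\prod_{i\notin S}\kappa_i$. Each squared determinant is distributed as a product of independent variables $\chi_1^2,\dots,\chi_m^2$, and the $L^T$ norm of $\chi_j^2$ is at most $j+T-1$. The inequalities of Minkowski and H\"older give
\[
\E\prod_tJ_t\lesssim\prod_t m!\,\Sigma_t .
\]

Write $\A$ in orthonormal bases whose first $T$ vectors span the columns of $\Lm$ and of $\Em$, respectively. Let $a$ list the entries in the first $T$ rows or columns, and let $\A'$ be the remaining block. The factors $\varphi_\sigma$ in \eqref{eq:dens} depend only on $a$. The entries $a$ form a matrix of rank at most $2T$. Hence, for fixed $\A'$, the product $\prod_tJ_t$ is a sum of squares of polynomials in $a$ of degree at most $2T^2$.

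Expand such a polynomial $p$ in normalized Hermite polynomials. There are at most $(2nT+1)^{2T^2}$ of them, and each is bounded by $(n+2T)^{2T^2}$ when $\|a\|_\infty\le n$. By Cauchy--Schwarz, $p(a)^2\le n^{O(T^2)}\E p^2$ there. Thus $1\{\|\A\|\le n\}\prod_tJ_t\lesssim\E[\prod_tJ_t\mid\A']$. Since $\A'$ is independent of $a$, the density \eqref{eq:dens} is
\[
\lesssim\ q\prod_t m!\,\Sigma_t,\qquad q=\E_\A\big[\varphi_\sigma(\A\Em)\,\varphi_\sigma(\Vm-\A^T\Lm)\big].
\]

\emph{Step 4: integrating out the multipliers.} Split the columns of $\Vm-\A^T\Lm$ into their components inside and orthogonal to the span of $\Em$. The first components contribute a factor at most $\sigma^{-T^2}\lesssim1$. The second components are independent of $\A\Em$, so the expectation factors into two Gaussian densities. Their row covariances are $\Em^T\Em+\sigma^2\I$ and $\Lm^T\Lm+\sigma^2\I$. For large $C_1$, \eqref{eq:reg} allows us to drop the terms $\sigma^2\I$ and to ignore the component of $\Vm$ in the span of $\Em$. We obtain
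\[
q\lesssim(2\pi)^{-(m+n)T/2}\det(\Em^T\Em)^{-m/2}\det(\Lm^T\Lm)^{-n/2}
\exp\Big(-\tfrac12\tr\big[(\Lm^T\Lm)^{-1}\Vm^T\Vm\big]\Big).
\]

Let $\Rm_E$ and $\Rm_V$ be the upper triangular factors, with positive diagonals, in the QR decompositions of $\Em$ and $\Vm$. Substitute $\Lm=\Lm'\Rm_V$, which has Jacobian $(\det\Rm_V)^m$, and put $\mathbf M=\Lm'^T\Lm'$. Maximizing over each eigenvalue of $\mathbf M$ gives
\[
(\det\mathbf M)^{-(n-m)/2}e^{-\tr\mathbf M^{-1}/2}\le\Big(\frac{n-m}{e}\Big)^{(n-m)T/2}.
\]
The singular values of $\Lm'$ lie between $e^{-O(Tb)}$ and $e^{O(Tb)}$. Integrate over this region column by column, using polar coordinates orthogonal to the earlier columns. This gives
\[
\int(\det\mathbf M)^{-m/2}\,d\Lm'\lesssim\prod_t\operatorname{area}(S^{m-t})\lesssim\Big(\frac{2\pi e}m\Big)^{mT/2}.
\]
Put $\Fm=\sqrt m\,\Rm_E^{-1}$ and $\Gm=\sqrt{n-m}\,\Rm_V^{-1}$. By the last three displays and Stirling's formula, the density of $\Xm$ restricted to $\cG$ is
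\begin{equation}\label{eq:dens2}
\lesssim(2\pi e)^{-nT/2}\prod_tF_{tt}^{\,m}\,G_{tt}^{\,n-m}\,\Sigma_t .
\end{equation}

\emph{Step 5: comparison with Gaussian denoising.} Since $\Hm_t$ is positive definite,
\[
F_{tt}^{\,m}G_{tt}^{\,n-m}\Sigma_t\le\det(F_{tt}\I+G_{tt}\Hm_t).
\]
By \eqref{eq:reg}, the squared Frobenius norm of $\Em\Fm+\Vm\Gm$ is $mT+(n-m)T+o(1)$. So \eqref{eq:dens2} is
\begin{equation}\label{eq:dens3}
\lesssim\varphi_1\big(\Xm\Fm+\Vm\Gm-\x_0\one^T\Fm\big)\prod_t\det(F_{tt}\I+G_{tt}\Hm_t).
\end{equation}
Moreover $\Fm\Fm^T=m(\Em^T\Em)^{-1}$ and $d_T=\min\{\|\Em\mathbf c\|:\one^T\mathbf c=1\}$. It follows that
\begin{equation}\label{eq:dF}
\|\Fm^T\one\|^2=\frac m{d_T^2},\qquad\|\Xm\mathbf c_F-\x_0\|=d_T,\qquad\text{where }\ \mathbf c_F=\frac{\Fm\Fm^T\one}{\|\Fm^T\one\|^2}.
\end{equation}

Suppose that $d_T$ lies in the band. Round the entries of $\Fm$ and $\Gm$ to multiples of $\sigma$. For large $C_1$, \eqref{eq:dens3} remains true and \eqref{eq:dF} holds up to $o(1)$. In particular the rounded pair satisfies
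\begin{equation}\label{eq:toogood}
\|\Fm^T\one\|\le1/\tau,\qquad|\Xm\mathbf c_F-\x_0|_n^2\le\delta\tau_2^2+o(1).
\end{equation}
The number of possible rounded pairs is $\lesssim1$.

Fix one pair with $\|\Fm^T\one\|\le1/\tau$. Column $t$ of $\mathbf Y=\Xm\Fm+\Vm\Gm$ is $F_{tt}\x_t+G_{tt}\nabla f_t(\x_t)$ plus a function of the earlier answers. Hence $\Xm\mapsto\mathbf Y$ is a bijection that does not involve $\x_0$. Changing variables one column at a time shows that the right side of \eqref{eq:dens3} is exactly the density of the preimage of
\[
\mathbf Y=\x_0(\Fm^T\one)^T+(\text{independent standard normal entries}).
\]
This observation is equivalent to seeing $\x_0$ in Gaussian noise of standard deviation $1/\|\Fm^T\one\|\ge\tau$, and $\Xm\mathbf c_F$ is an estimator based on it. By Lemma \ref{lem:est}, the integral of \eqref{eq:dens3} over \eqref{eq:toogood}, averaged over $\x_0$, is at most $e^{-cn}$. Summing over the pairs, the probability that $\cG$ holds and $d_T$ lies in the band is at most $e^{o(n)-cn}$.
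\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}\label{sec:pfconv}

Projecting $\hat\x$ onto the ball of radius $n$ does not increase its error, so assume $\|\hat\x\|\le n$. Append one round with $f_{T+1}(\x)=\|\x-\hat\x\|^2/2$. Its answer is within distance $1$ of the projection of $\hat\x$ onto the feasible set, so $d_{T+1}\le\|\hat\x-\x_0\|+1$. It suffices to prove that $d_{T+1}>\tau_2\sqrt m$.

Let $\mathbf w$ be independent and uniform on the sphere of radius $\sqrt n$. For $t\le T+1$ and $\theta\in[0,1]$, consider the modified scheme that keeps the first $t-1$ rounds and then uses
\[
f_t^\theta(\x)=(1-\theta)\,\tfrac12\|\x-e^{4b}\mathbf w\|^2+\theta f_t(\x)
\]
with the same $\g_t,\bxi_t,\bxi_t'$. These functions are regular. Let $\x_t(\theta)$ and $d_t(\theta)$ be the resulting answer and distance, so that $d_t(1)=d_t$.

Restrict $\theta$ to a grid of mesh at most $e^{-C_2Tb}$ containing $0$ and $1$. There are $e^{o(n)}$ modified schemes in all. Outside a negligible event, the conclusions of Lemma \ref{lem:band} hold for every one of them.

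By strong convexity, $\x_t(\theta)$ is $e^{O(b)}$-Lipschitz in $\theta$. By the singular value bound, the affine combination attaining $d_t(\theta)$ has coefficients at most $e^{O(Tb)}$. For large $C_2$, the distance $d_t(\theta)$ therefore changes by at most $1$ between neighboring grid points. The band has width of order $\sqrt n$ and is never entered. Hence $d_t(0)$ and $d_t(1)$ lie on the same side of it.

It remains to locate $d_t(0)$. We have $\x_t(0)=e^{4b}\Pm\mathbf w+O(n)$. Outside a negligible event, $\|\Pm\mathbf w\|^2\ge(1-\delta)n/2$. So $d_1(0)$ lies above the band.

For $t>1$, the new answer adds to the affine hull the direction $e^{-4b}(\x_t(0)-\x_1)$, which is within distance $1$ of $\Pm\mathbf w$. Fix $\eta>0$. Since $\mathbf w$ is independent of the earlier rounds and $T=o(n)$, the projection of $\Pm\mathbf w$ onto the span of $\e_1,\dots,\e_{t-1}$ has norm at most $\eta\sqrt n$, outside a negligible event. Thus $d_t(0)\ge(1-O(\eta))\,d_{t-1}$.

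Choose $\eta$ so that this factor exceeds $\tau_1/\tau_2$. If $d_{t-1}$ lies above the band, then $d_t(0)>\tau_1\sqrt m$. So $d_t(0)$ lies above the band, and hence so does $d_t$. Induction on $t$ completes the proof. \qed

\section{The Size of the Gain}\label{sec:gain}

With optimal weights, a single weighted $\ell_1$ program has threshold \cite{OKH}
\[
\delta_1=\sum_j\gamma_j\psi(p_j),\qquad\psi(p)=\min_{\lambda\ge0}\big\{p(1+\lambda^2)+(1-p)\E(|G|-\lambda)_+^2\big\}.
\]
For one class with $p=0.4$ this is about $0.75$. With Gaussian amplitudes, the numerical value of $\delta_*$ reported in \cite{Krzakala} is about $0.59$.

\begin{prop}
Let all $p_j\in(0,1)$. Then $\max\{\mu,\delta_*\}<\delta_1$ for all amplitude laws. If the logarithm of the magnitude of a nonzero entry is uniform on an interval of length $\ell$, then $\delta_*\to\mu$ as $\ell\to\infty$.
\end{prop}

\begin{proof}
Let $r_a(x)$ be the risk of hard thresholding at level $a$, for mean $x$ and unit noise. It is bounded and continuous, it tends to $1$ as $|x|\to\infty$, and $r_a(0)\to0$ as $a\to\infty$. Since $\mmse(\tau)/\tau^2\le\E r_a(X/\tau)$, the upper limit of this ratio as $\tau\to0$ is at most $\mu<\delta_1$.

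The ratio is continuous and tends to $0$ as $\tau\to\infty$. It is below $\delta_1$ at every $\tau$, because soft thresholding at level $\lambda>0$ has risk $\E(|G|-\lambda)_+^2$ at zero and risk less than $1+\lambda^2$ elsewhere. This proves the first claim.

For the second, $\Prob(1/M<|X|/\tau<M)\le2\log M/\ell$ for all $\tau$. Letting $\ell$, then $M$, then $a$ tend to infinity in the bound $\E r_a(X/\tau)$ gives $\limsup\delta_*\le\mu$. The reverse inequality was noted in Section \ref{sec:main}.
\end{proof}

Since $\psi(p)/p\to\infty$ as $p\to0$, the factor saved by reweighting can be arbitrarily large.

\section{Conclusion and Future Work}\label{sec:con}

For nonuniform sparse models with continuous amplitudes, the best threshold of reweighted $\ell_1$ minimization is $\delta_*$. Two weight classes and a bounded number of rounds attain it, and general adaptive convex programming does not improve on it.

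Several questions remain. Our scheme uses the law of the signal and keeps a memory of earlier solutions, and we have no practical bound on its number of rounds. We do not know whether a memoryless rule such as that of \cite{CWB} can reach $\delta_*$. The converse concerns solvers of finite accuracy and schemes that see the data only through their answers, so it is not a lower bound for all efficient algorithms. It would be interesting to extend it to a number of rounds proportional to $n$.

\begin{thebibliography}{99}\small
\bibitem{KXAH} M.~A. Khajehnejad, W. Xu, A.~S. Avestimehr and B. Hassibi, Analyzing weighted $\ell_1$ minimization for sparse recovery with nonuniform sparse models, arXiv:1009.3525.
\bibitem{DT} D. Donoho and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, \emph{J. Amer. Math. Soc.}, 2009.
\bibitem{OKH} S. Oymak, M.~A. Khajehnejad and B. Hassibi, Recovery threshold for optimal weight $\ell_1$ minimization, \emph{ISIT}, 2012.
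\bibitem{CWB} E. Cand\`es, M. Wakin and S. Boyd, Enhancing sparsity by reweighted $\ell_1$ minimization, arXiv:0711.1612.
\bibitem{TwoStep} M.~A. Khajehnejad, W. Xu, A.~S. Avestimehr and B. Hassibi, Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm, arXiv:1111.1396.
\bibitem{XuCho} W. Xu and M. Cho, Universally elevating the phase transition performance of compressed sensing, arXiv:1307.4502.
\bibitem{KRM} C. Kaushik, J. Romberg and V. Muthukumar, Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks, \emph{NeurIPS}, 2024.
\bibitem{Morita} K. Morita, F. Ricci-Tersenghi and M. Ohzeki, Phase transition in compressed sensing using log-sum penalty and adaptive smoothing, arXiv:2604.13511.
\bibitem{Krzakala} F. Krzakala, M. M\'ezard, F. Sausset, Y. Sun and L. Zdeborov\'a, Probabilistic reconstruction in compressed sensing: algorithms, phase diagrams, and threshold achieving matrices, \emph{J. Stat. Mech.}, 2012.
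\bibitem{CM} M. Celentano and A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, \emph{Ann. Statist.}, 2022.
\bibitem{CMW} M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, \emph{COLT}, 2020.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, \emph{COLT}, 2015.
\bibitem{Celentano} M. Celentano, Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP free energy, \emph{Ann. Probab.}, 2024.
\bibitem{MaPing} J. Ma and L. Ping, Orthogonal AMP, \emph{IEEE Access}, 2017.
\bibitem{VAMP} S. Rangan, P. Schniter and A. Fletcher, Vector approximate message passing, \emph{IEEE Trans. Inform. Theory}, 2019.
\bibitem{MB} N. Meinshausen and P. B\"uhlmann, Stability selection, \emph{J. R. Stat. Soc. B}, 2010.
\bibitem{LJB} D. LeJeune, H. Javadi and R. Baraniuk, The implicit regularization of ordinary least squares ensembles, \emph{AISTATS}, 2020.
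\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{Gamarnik} D. Gamarnik, The overlap gap property: a topological barrier to optimizing over random structures, \emph{PNAS}, 2021.
\bibitem{WV} Y. Wu and S. Verd\'u, MMSE dimension, \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{VL} N. Vaswani and W. Lu, Modified-CS: modifying compressive sensing for problems with partially known support, \emph{IEEE Trans. Signal Process.}, 2010.
\end{thebibliography}

\appendix
\section*{Appendix. Proofs of the Lemmas}

\section{Proof of Lemma \ref{lem:spread}}\label{app:spread}

W.h.p.\ $\|\A\|\le3\sqrt n$. Put $k=\lfloor(\delta+\delta')n/2\rfloor$. For each set $S$ of size $k$, take a $t$-net of the unit sphere of $\R^S$ with at most $(3/t)^k$ points. A fixed unit vector $\z$ has $\Prob(\|\A\z\|\le4t\sqrt n)\le(Ct)^m$. Since $m-k$ is proportional to $n$, a small constant $t$ makes $2^n(3/t)^k(Ct)^m$ tend to zero. So w.h.p.\ every $\A_S$ has least singular value at least $t\sqrt n$. It follows that $t\|\z_S\|\le3\|\z_{\overline S}\|$ for all $\z\in\cZ$.

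Given $L$ and $\z$, enlarge $L$ to a set $S$ of size $k$ by adding the largest remaining entries of $\z$. Then $\|\z_{\overline S}\|\le\|\z_{\overline L}\|_1/\sqrt{k-|L|}$, and the lemma follows. \qed

\section{Proof of Lemma \ref{lem:rec}}\label{app:rec}

We use induction on the length of the recursion. Operation 1 preserves $W_2$ convergence, and so does operation 3 by the law of large numbers.

Let $\cE_n\subset\cZ$ and $\cV_n\subset\cZ^\perp$ be the finite-$n$ versions of $\cE$ and $\cV$. Subtracting a fixed linear combination of earlier vectors reduces operation 2 to the case $Z\perp\cE+\cV$. If $Z=0$, we omit the application of $\Pm$. This changes all later vectors by $o(1)$ in $|\cdot|_n$, which affects none of our statements.

Every orthogonal map that fixes $\cE_n+\cV_n$ pointwise, applied to $\cZ$, leaves the recursion unchanged. Hence, conditionally on the recursion,
\begin{equation}\label{eq:cond}
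\cZ=\cE_n\oplus\cZ',\qquad\cZ'\text{ a uniformly random subspace of }(\cE_n+\cV_n)^\perp\text{ of codimension }m-\dim\cV_n .
\end{equation}
For $\z\perp\cE_n+\cV_n$ we get $\Pm\z=\alpha\z+\sqrt{\alpha(1-\alpha)}\,\|\z\|\,\mathbf w$. Here $\alpha$ is a beta variable tending to $1-\delta$, and $\mathbf w$ is a uniform unit vector orthogonal to $\cE_n+\cV_n$ and $\z$. The vector $\sqrt n\,\mathbf w$ can be coupled within $o(1)$ in $|\cdot|_n$ to a new standard normal vector. This proves the convergence and (a). It also shows that the spanning vectors of $\cE_n$ and $\cV_n$ have nonsingular limiting Gram matrices.

For (b), remove the $\lfloor\delta'n\rfloor$ largest entries of the vector of $\cE_n$ corresponding to $e$, apply Lemma \ref{lem:spread}, and pass to the limit. \qed

\section{Proof of Lemma \ref{lem:round}}\label{app:round}

\emph{Step 1: a limiting problem.} Extend the limiting probability space by $W\in\{0,1\}$ with $\Prob(W=0\mid\cF)=S-\epsilon$, and by an independent $G$. For $e\in L^2$, let $e^\perp$ be its component orthogonal to $\cE$. Consider
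\begin{equation}\label{eq:ao}
\min\ \E[W|X+e|]\quad\text{subject to}\quad e\perp\cV,\qquad\E[Ge]\ge\sqrt\delta\,\|e^\perp\| .
\end{equation}
The variable $G(1-W)$ is orthogonal to every $\cF$-measurable variable and has norm $\sqrt{\delta-\epsilon}$. So every feasible $e$ satisfies, for all $M$,
\begin{equation}\label{eq:coer}
(\sqrt\delta-\sqrt{\delta-\epsilon})\,\|e^\perp\|\le\E[GWe]\le M\,\E[W|e|]+\|G1_{|G|>M}\|\,\|e\| .
\end{equation}
Since $\E[W|\cdot|]$ is a norm on the finite dimensional space $\cE$, we also have $\|e\|\le C(\E[W|e|]+\|e^\perp\|)$. Taking $M$ large shows that the sublevel sets of \eqref{eq:ao} are bounded. By weak compactness there is a minimizer $e$. Put $x=X+e$, and call the minimum $\Omega$.

The point $G$ is strictly feasible, so Lagrange multipliers exist. That is, there are $\beta\ge0$, $v_0\in\cV$, and $\theta\perp\cE$ with $\|\theta\|\le1$ and $\E[\theta e]=\|e^\perp\|$, such that
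\[
v:=v_0+\beta(G-\sqrt\delta\,\theta)\in W\,\partial|x|\quad\text{a.s.},\qquad\beta\big(\E[Ge]-\sqrt\delta\,\|e^\perp\|\big)=0 .
\]
In particular $\Omega=\E[vX]$. For every $e'\perp\cV$, even on a larger probability space,
\begin{equation}\label{eq:dual}
\E[W|X+e'|]\ge\E[v(X+e')]=\Omega+\beta\big(\E[Ge']-\sqrt\delta\,\E[\theta e']\big)\ge\Omega+\beta\big(\E[Ge']-\sqrt\delta\,\|e'^\perp\|\big).
\end{equation}

\emph{Step 2: $\beta>0$ and $e^\perp\neq0$.} Suppose $\beta=0$. Then $v$ is $\cF$-measurable and vanishes on $\{W=0\}$, so $v=0$. Hence $Wx=0$, and the first inequality in \eqref{eq:coer} gives $e^\perp=0$. Now $x$ is $\cF$-measurable and vanishes on $\{W=1\}$, so $x=0$. This implies $X\perp\cV$, which is false by Lemma \ref{lem:rec}(a), because $\Pm$ was applied to $\x_0$.

Next suppose $e^\perp=0$, so that $x$ is $\cF$-measurable. The variable $v-v_0$ is within distance $\beta\sqrt\delta$ of $\beta G$. It is therefore nonzero, and $\E[G(v-v_0)]\ge\sqrt{1-\delta}\,\|v-v_0\|$. Outside the event $D=\{W=1,\,x=0\}$ we have $v=W\operatorname{sign}x$, which does not involve $G$. Thus
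\[
\E[G(v-v_0)]=\E[G1_D(v-v_0)]\le\sqrt{\Prob(D)}\,\|v-v_0\| .
\]
So $1-\delta\le\Prob(D)\le1-\delta+\epsilon-c\,\Prob(x\ne0)$, which gives $\Prob(x\ne0)\le\epsilon/c$. Then $e\in\cE$ is supported on an event of probability at most $\mu+\epsilon/c<\delta$. By Lemma \ref{lem:rec}(b), $e=0$. This gives $\mu\le\epsilon/c$, a contradiction. The same argument applies to every minimizer.

\emph{Step 3: the form of the minimizer.} We now have $\theta=e^\perp/\|e^\perp\|$. Put $\varsigma=\|e^\perp\|/\sqrt\delta$, $\kappa=\varsigma/\beta$ and $\zeta=X+(e-e^\perp)+\kappa v_0$. Then $x+\kappa v=\zeta+\varsigma G$, which means
\[
x=\soft(\zeta+\varsigma G;\,\kappa W).
\]
Gaussian integration by parts gives $\varsigma\,\Prob(x\ne0)=\E[Gx]=\sqrt\delta\,\|e^\perp\|=\delta\varsigma$. Hence $\Prob(x\ne0,\,W=1)=\epsilon$.

The function $r\mapsto\E\soft(r+\varsigma G;\kappa)$ is odd, and its derivative $\Prob(|r+\varsigma G|>\kappa)$ increases with $|r|$. Therefore $\E[x\mid\cF]=S'\zeta$, where
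\[
0\le S'-(S-\epsilon)\le\Prob(x\neq0,\,W=1\mid\cF).
\]
This gives the first two statements of \eqref{eq:gal}. The other two follow by conditioning $x-X\perp\cV$ and $v\perp\cE$ on $\cF$.

\emph{Step 4: uniqueness.} Let $x'=X+e'$ be defined on any larger space. Suppose that $e'\perp\cV$, that $\E[W|x'|]\le\Omega$, and that
\begin{equation}\label{eq:defect}
\E[Ge']\ge\sqrt\delta\,\big(\|e'^\perp\|^2+\rho\big)^{1/2}\quad\text{for some }\rho\ge0 .
\end{equation}
We claim that $\rho=0$ and $x'=x$. Equality must hold throughout \eqref{eq:dual}. Hence $\rho=0$, $v\in W\partial|x'|$, and $e'^\perp=ae^\perp$ for some $a\ge0$.

So $x'-ax$ is $\cF$-measurable. It vanishes on $\{|v|<W\}=\{W=1,\ |\zeta+\varsigma G|<\kappa\}$, an event of positive conditional probability given $\cF$. Thus $x'=ax$. Both have objective value $\Omega>0$, so $a=1$.

\emph{Step 5: transfer to finite $n$.} We use the following case of the Gaussian min-max theorem \cite{TOH}. Let $\mathbf B\in\R^{m'\times n}$, $\g\in\R^n$ and $\mathbf h\in\R^{m'}$ have independent standard normal entries. For a compact set $\mathcal S\subset\R^n$, put
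\[
\Phi=\min_{\mathbf a\in\mathcal S}\|\mathbf B\mathbf a\|,\qquad\Psi=\min_{\mathbf a\in\mathcal S}\big(\|\mathbf h\|\,\|\mathbf a\|-\g^T\mathbf a\big)_+ .
\]
Then $\Prob(\Phi<t)\le2\Prob(\Psi\le t)$ for all $t$. If $\mathcal S$ is convex, also $\Prob(\Phi>t)\le2\Prob(\Psi\ge t)$.

Condition on the recursion and on $L$. By \eqref{eq:cond}, $\cZ$ has the law of $\{\e\perp\cV_n:\mathbf B\e^\perp=0\}$. Here $m'=m-\dim\cV_n$, and $\e^\perp$ is the component of $\e$ orthogonal to $\cE_n$. For a large constant $R'$, put
\[
\mathcal S_t=\big\{\e\perp\cV_n:\ |\e|_n\le R',\ \|(\x_0+\e)_{\overline L}\|_1\le(\Omega+t)n\big\}.
\]
We apply the theorem to images of subsets of $\mathcal S_t$ under $\e\mapsto\e^\perp$.

First take all of $\mathcal S_t$, which is convex, with $0<t<1$. The variable $e+tG/2$ is strictly feasible for \eqref{eq:ao} and has objective less than $\Omega+t$. Evaluate its formula from Step 3 entrywise on the recursion, the indicator of $\overline L$, and $\g$, and project onto $\cV_n^\perp$. W.h.p.\ this is a point of $\mathcal S_t$ showing that $\Psi=0$. Hence $\Phi=0$ w.h.p., so the minimum of \eqref{eq:mod} is at most $(\Omega+t)n$.

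Next take the set of $\e\in\mathcal S_t$ for which $\x=\x_0+\e$ satisfies
\begin{equation}\label{eq:badset}
\big||\x|_n^2-\|x\|^2\big|\ge\eta^2/8\qquad\text{or}\qquad\big|\langle\z,\x\rangle_n-\E[Zx]\big|\ge\eta .
\end{equation}
We claim that $\Prob(\Psi\le1)\to0$ for some $t>0$. Otherwise we can choose $t\to0$, $n\to\infty$ and realizations along which three things hold. The empirical law of the recursion, the indicator of $\overline L$ and $\g$ converges in $W_2$. The ratio $\|\mathbf h\|^2/n$ tends to $\delta$. Some $\e$ in the set has $\|\mathbf h\|\|\e^\perp\|-\g^T\e^\perp\le1$.

Along a subsequence, the joint empirical law including $\e$ converges weakly, with a new variable $e'$, and $|\e|_n^2\to\|e'\|^2+\rho$ for some $\rho\ge0$. Since $|\e|_n\le R'$, the objective converges, and so do the inner products of $\e$ with $W_2$-convergent vectors. Thus $e'$ satisfies the hypotheses of Step 4. So $\rho=0$ and $e'=e$, contradicting \eqref{eq:badset}. This proves the claim.

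Take $\eta'=t/2$ for this $t$. By \eqref{eq:R} and the first application, w.h.p.\ every $\eta'$-minimizer lies in $\x_0+\mathcal S_t$. By the second, w.h.p.\ none satisfies \eqref{eq:badset}. Since $\E[Zx]=\E[ZS'\zeta]$, this gives the inner product bound. The midpoint of two $\eta'$-minimizers is also one, so
\[
|\x-\x'|_n^2=2|\x|_n^2+2|\x'|_n^2-4\big|\tfrac12(\x+\x')\big|_n^2\le\eta^2 .
\]
This completes the proof. \qed

\section{Proof of Lemma \ref{lem:est}}\label{app:est}

Let $Y=X+\tau G$. For $\theta>0$, put
\[
k_j(\theta)=\E\Big[\inf_a\E\Big[\frac{1-e^{-\theta(X-a)^2}}{\theta}\ \Big|\ J,Y\Big]\ \Big|\ J=j\Big].
\]
The inner expectation is continuous in $a$ on the compact interval $[-\infty,\infty]$. As $\theta\downarrow0$ it increases to $\E[(X-a)^2\mid J,Y]$, so its infimum increases to the conditional variance. By monotone convergence, $\sum_j\gamma_jk_j(\theta)>D$ for some $\theta>0$.

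Given the observation, the entries of $\x_0$ are independent. Hence
\[
\E e^{-\theta\|\tilde\x-\x_0\|^2}\le\prod_j\big(1-\theta k_j(\theta)\big)^{|K_j|}\le\exp\Big(-\theta\sum_j|K_j|\,k_j(\theta)\Big),
\]
and Markov's inequality proves the lemma. \qed

\end{document}
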